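# Bayesian Network Structure Learning Using Polynomially Many Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a quantum computer with polynomially many qubits and no quantum random access memory can find an optimal Bayesian network faster than classical dynamic programming, for every fixed limit $m$ on the number of parents. Dynamic programming takes time and memory of order $2^n$ for $n$ variables. In the NP-hard case $m=2$ our algorithm takes time $O(1.649^n)$, and for $m=3$ it takes time $O(1.767^n)$. Both bounds improve even on the known quantum algorithms with exponential memory. The method maps the problem to a search in which only the long critical paths of the network are guessed, at $\log_2(2m)$ bits per variable. The rest of the network is recovered in subexponential time. Local scores may be arbitrary integers of $O(n^{3/4})$ bits.

## 1 Introduction

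Learning the structure of a Bayesian network means choosing a parent set for each of $n$ variables so that the resulting graph is acyclic and a sum of local scores is optimal. This problem, Bayesian Network Structure Learning (BNSL), is NP-hard even with at most two parents per variable [2]. Dynamic programming solves it in time and space $2^n n^{O(1)}$ [4]. We know of no published classical algorithm with a smaller base, even for two parents. In polynomial space the published bound is $4^n n^{O(1)}$ [5].

O'Gorman et al. [1] encoded BNSL with at most $m$ parents in polynomially many qubits, with particular attention to $m=2$. They hoped for a polynomial quantum speedup, but gave no bound on the running time. The speedups proved since need exponentially large machines. Harviainen, Rychkova and Koivisto [7], building on [8], obtain time $O(1.817^n)$ with an exponential quantum random access memory (QRAM), and ask whether any speedup is possible without it. Set-system methods reach a base of about $1.784$ for ordering problems, also with exponential memory [9]. With polynomial memory, nested quantum search reaches only base $2$ [10], which is no speedup.

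In this paper, we prove that polynomially many qubits suffice. The running times are as follows; the formal statement is Claim 9.

| Parent limit $m$ | Quantum, polynomially many qubits | Deterministic, polynomial space |
|---|---|---|
| 2 | $O(1.649^n)$ | $O(2.72^n)$ |
| 3 | $O(1.767^n)$ | $O(3.13^n)$ |
| 4 | $O(1.845^n)$ | $O(3.41^n)$ |
| 5 | $O(1.902^n)$ | $O(3.62^n)$ |
| any fixed $m$ | $O(2^{(1-1/(25m))n})$ | $O(4^{(1-1/(25m))n})$ |

To obtain these bounds, we give each variable a level, the length of the longest path leaving it. After $o(n)$ bits are guessed, each variable has only polylogarithmically many candidate parent sets at each level. Only variables on long critical paths can have many candidate levels. We call these variables the skeleton. Once the skeleton is known, what remains is a sparse constraint problem, which can be solved in subexponential time.

The skeleton can be spelled out in an alphabet of $2m$ letters so that every letter names a new variable. Few such words stay inside a typical subset of the variables. For $m=2$, a divide-and-conquer recursion can therefore afford to solve about 65% of the variables at once and recurse on only the other 35%.

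The recursion is that of Gurevich and Shelah [6], applied to BNSL in [5]. Subexponential constraint solving comes from the 2026 refutations of the Exponential Time Hypothesis [12, 13]. Sparsifying a problem before applying it has given subexponential algorithms for Hamiltonicity, the traveling salesperson problem and several ordering problems [13, 14, 15]. We do not know a subexponential algorithm for BNSL, because the candidate parent sets change with the level. The closest quantum result is that of Meng and Tupker [11], who solve Steiner Tree and Set Cover in polynomial space with base $2^{9600/9601}$ by a different method.

Section 2 gives definitions and the results we use. Section 3 maps BNSL to a search tree, Section 4 bounds the time needed to evaluate that tree, and Section 5 concludes. The numerical calculations and all proofs are in the Appendix.

## 2 Background

### 2.1 Bayesian Network Structure Learning

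Let $V=\{1,\dots,n\}$ and fix $m\ge2$. Implied constants may depend on $m$, logarithms are binary, and $n$ is sufficiently large.

The input gives an integer $s_v(J)$ of $O(n^{3/4})$ bits for every $v\in V$ and every $J\subseteq V\setminus\{v\}$ with $|J|\le m$. We seek parent sets $\Pi_v$ that minimize $\sum_v s_v(\Pi_v)$, subject to the arcs $x\to v$, for $x\in\Pi_v$, forming no directed cycle. A parent set can be excluded by giving it a large score.

Real scores, such as the negative log marginal likelihoods used in [1, 3], must first be rounded. If they have magnitude $2^{O(\sqrt n)}$, rounding to multiples of $2^{-\sqrt n}$ fits this format and loses at most $n2^{-\sqrt n}$ in the objective.

Order the parent sets of $v$ by increasing score, breaking ties in a fixed way. For $X\subseteq V$, let $\operatorname{first}_v(X)$ be the first one contained in $X$. It exists because the empty set is allowed.

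For $B\subseteq U\subseteq V$, a *solution of $(B,U)$* gives each $v\in B$ a parent set $\Pi_v\subseteq U$ without creating a cycle. Its cost is $\sum_{v\in B}s_v(\Pi_v)$, and the least cost is $\operatorname{opt}(B,U)$. We want $\operatorname{opt}(V,V)$. For $0\le k\le|B|$,

$$
\operatorname{opt}(B,U)=\min_{B'\subseteq B,\ |B'|=k}\ \bigl[\operatorname{opt}(B',U)+\operatorname{opt}(B\setminus B',\,U\setminus B')\bigr].\tag{1}
$$

Indeed, solutions of the two subproblems always combine without a cycle. Conversely, $B'$ can be taken to be the last $k$ variables of $B$ in a topological order of an optimal solution. We call the two subproblems *upper* and *lower*, respectively.

### 2.2 Sparse Constraint Satisfaction

We use the refutations of the Exponential Time Hypothesis by Anthropic and OpenAI in the form stated by Koana, Kumabe and Nederlof [13, Theorem 2.2].

**Fact 1.** *Consider constraints on $N$ Boolean variables. Suppose that each reads at most $N^{9/10}$ variables and can be evaluated in time $N^{O(1)}$, and that the numbers of variables read sum to $O(N)$. Then satisfiability can be decided deterministically in time $2^{O(N/\sqrt{\log N})}$ and space $N^{O(1)}$.*

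Fixing variables one at a time finds a satisfying assignment within the same bounds.

### 2.3 Quantum Backtracking

Quantum time is the number of elementary gates in a uniformly generated circuit. There is no QRAM. By Bennett's simulation [19], a deterministic computation in time $2^{o(n)}$ and polynomial space can be performed reversibly within bounds of the same form.

We use Montanaro's algorithm for detecting a marked node [17].

**Fact 2.** *Let a rooted tree of bounded degree and depth at most $d$ be given by subroutines that list the children of a node and say whether it is marked. Given $T$ and $\delta$, there is a quantum algorithm that makes $O(\sqrt{Td}\log(1/\delta))$ calls and, with probability at least $1-\delta$,*

- *accepts if some node is marked;*
- *rejects if no node is marked and the tree has at most $T$ nodes.*

*Its workspace and its overhead per call are polynomial in $d$, $\log T$ and $\log(1/\delta)$.*

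We will need the fact that the first guarantee does not assume the size bound. This is how the proof in [17] proceeds: a path to a marked node gives a fixed vector of the walk that has constant overlap with the starting state, however large the tree is.

## 3 Mapping BNSL to a Search Tree

In Sections 3.1–3.4 we fix a subproblem $(B,U)$. Among its optimal solutions, fix one, $\Pi$, that minimizes the sum of the positions of the $\Pi_v$ in their orders. The algorithm does not know $\Pi$.

### 3.1 Levels

For $v\in B$, let the *level* $\lambda(v)$ be the number of arcs on a longest path of $\Pi$ starting at $v$. For $x\in U\setminus B$, put $\lambda(x)=\infty$. Levels strictly decrease along arcs. The following is a form of the standard observation that an order determines the best parents [22].

**Claim 1** (Levels determine parents). *For every $v\in B$,*
$$\Pi_v=\operatorname{first}_v(\{x\in U:\lambda(x)>\lambda(v)\}).$$

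### 3.2 Candidate Parent Sets

Any parent set in $U$ that $v$ prefers to $\Pi_v$ contains a variable of level at most $\lambda(v)$. It is therefore unavailable at all higher levels too. This lets us adapt the proof of the sparsification lemma of Impagliazzo, Paturi and Zane [16], running it once across all the levels.

**Claim 2** (Short lists). *There is a deterministic procedure, running in time $2^{o(n)}$ and polynomial space, that takes an advice string of $O(n/\log n)$ bits and either aborts or produces lists $\mathcal L(v,t)$ for $v\in B$ and $0\le t\le 2n$. Each list consists of at most $\ell=(\log n)^{O(1)}$ parent sets of $v$ contained in $U$. For some advice string, $\Pi_v\in\mathcal L(v,\lambda(v))$ for all $v\in B$.*

### 3.3 Acyclicity

To enforce acyclicity, it is enough to assign levels and compare each variable with its parents. Writing down arbitrary levels would take $n\log n$ bits, which is too many for Fact 1. We reduce the possibilities as follows.

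For each $x\in B$ of positive level, fix a child $c(x)$ with $\lambda(c(x))=\lambda(x)-1$. Call $x$ a *supporter* of $c(x)$. The supporters of a variable are among its parents. Put

$$D=\lceil(\log n)^{1/4}\rceil .$$

Call $v$ *deep* if $v=c^D(x)$ for some $x$, where $c^D$ is the $D$-fold iterate. The *skeleton* is

$$Y^*=\{(v,\lambda(v)) : v\text{ is deep}\}.$$

Every variable in $B$ is within $D$ steps of a deep variable or a variable of level zero. Given $Y^*$ and the short lists, most variables therefore have few possible levels.

**Claim 3** (Completion). *There is a deterministic procedure $\operatorname{Complete}(B,U,Y)$, running in time $2^{o(n)}$ and polynomial space, that returns a solution of $(B,U)$ for any set $Y\subseteq U\times\{0,\dots,n\}$ of at most $n$ pairs. If $Y=Y^*$, the solution is optimal.*

### 3.4 Encoding the Skeleton

A *frame* $\varphi$ consists of a set $Y_0\subseteq U$ with $|Y_0|\le n/D$ and a sequence $e_1,\dots,e_s\in\{0,\dots,m\}$, with $s\le n$, in which at most $2n/D$ entries differ from $1$. It describes the roots and shape of the skeleton. There are $2^{O(n\log D/D)}=2^{o(n)}$ frames.

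The other variables of the skeleton are identified by a word in the $2m$ letters $\mathsf{reject}_p$ and $\mathsf{append}_p$, for $1\le p\le m$. The decoder works backwards from the sinks, in the manner of Kahn's topological sort [23]. It keeps a set $R$, initially empty, and a list $Y$, initially the pairs $(v,0)$ for $v\in Y_0$ in increasing order.

For $i=1,\dots,s$, it takes the $i$th entry $(v,t)$ of $Y$ and repeats the following steps until it has appended $e_i$ new entries.

1. Compute $J=\operatorname{first}_v\bigl(U\setminus(R\cup\{x:(x,t')\in Y,\ t'\le t\})\bigr)$.
2. Read the next letter. If its index is $p$, let $x$ be the $p$th smallest element of $J$. We say that the letter *names* $x$.
3. On $\mathsf{reject}_p$, add $x$ to $R$. On $\mathsf{append}_p$, append $(x,t+1)$ to $Y$.

The decoder fails if a required entry or element does not exist, or if the named variable already occurs in $R$ or $Y$. A word $w$ is *admissible* if all its letters are processed without failure. In that case $Y(w)$ denotes the list just after the last letter, or the initial list if $w$ is empty.

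An admissible word of length $j$ names $j$ distinct variables. Moreover, the decoder depends on $U$ and $\varphi$ but not on $B$. Let $\mathcal W(\varphi,B,U)$ be the set of admissible words that name only variables of $B$. It is closed under prefixes, so it is a tree.

**Claim 4** (Sufficiency of the encoding). *There are a frame $\varphi$ and a word $w\in\mathcal W(\varphi,B,U)$ such that the entries of $Y(w)$ are exactly $Y^*$.*

For $B=U=V$, this describes an optimal network with $n\log(2m)+o(n)$ bits. For $m=2$ that is $2n+o(n)$ bits, against about $3n^2/2$ in [1], although decoding now takes subexponential time.

### 3.5 Total Search Tree

We build an AND–OR tree for the assertion $\operatorname{opt}(B,U)\le\theta$ by one of two rules.

- **Split at $k$.** Take the OR over all $B'\subseteq B$ of size $k$ and all integers $\theta'$ with $|\theta'|\le n\max|s_v(J)|$. Below each choice, take the AND of the trees for $\operatorname{opt}(B',U)\le\theta'$ and $\operatorname{opt}(B\setminus B',U\setminus B')\le\theta-\theta'$.
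- **Solve directly.** Take the OR over all frames $\varphi$. Below each, place $\mathcal W(\varphi,B,U)$ as a tree of OR nodes. Attach to each word $w$ a leaf, which is true if $\operatorname{Complete}(B,U,Y(w))$ has cost at most $\theta$.

Large ORs are implemented as balanced binary trees. A *plan* specifies which rule, and which $k$, to use at each position of the recursion, starting from $(V,V)$. It does not depend on the subsets chosen. Our plans have a bounded number of splits. The positions solved directly are called *blocks*.

**Claim 5** (Correctness). *For every plan, the root is true if and only if $\operatorname{opt}(V,V)\le\theta$.*

## 4 Running Time

### 4.1 Auxiliary Quantity

A single tree $\mathcal W(\varphi,B,U)$ may have as many as about $(2m)^{|B|}$ nodes. The recursion tries every $B$, however, so only the average size matters. Define

$$
A(k,u)=\sum_{j=0}^k(2m)^j\binom{u-j}{k-j}\Big/\binom uk .
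$$

**Claim 6** (Average number of words). *Fix $U$ of size $u$ and a frame $\varphi$. The mean of $|\mathcal W(\varphi,B,U)|$ over the $k$-element subsets $B\subseteq U$ is at most $A(k,u)$. Moreover,*

$$
\binom uk A(k,u)\le (k+1)\frac{(2m)^u}{(2m-1)^{u-k}},\tag{2}
$$

*and $A(k,u)\le k+1$ whenever $2mk\le u$.*

### 4.2 Size of the Search Tree

Let $H$ be the binary entropy function, and define

$$
\beta_m=\inf_{0<\alpha<1}\ \max\left\{\frac{H(\alpha)}{1-\alpha},\ \log(2m)-\alpha\log(2m-1)\right\},
\qquad
\gamma_m=\min\left\{\beta_m,\ 2-\frac1{12m}\right\}.
$$

The first term in the maximum is the cost of repeatedly choosing a lower subproblem of relative size $\alpha$. The second is the cost of choosing the upper subproblem and solving it directly.

**Claim 7** (Size). *For every $\varepsilon>0$ there is a plan, with a number of splits independent of $n$, whose tree has $O(2^{(\gamma_m+\varepsilon)n})$ nodes.*

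### 4.3 Quantum Evaluation

The tree is unbalanced and its shape is unknown in advance, so nested Grover search does not give the square root of its size. Ambainis and Kokainis [18] evaluate such trees by separating large subtrees from small ones. We use the same idea, defining the separation by a hash function so that it need not be stored.

**Claim 8** (Square-root evaluation). *Fix $r$. Consider an AND–OR tree of bounded degree and polynomial depth, with at most $r$ AND nodes on any path from the root. Suppose that it has at most $T=2^{O(n)}$ nodes, where $T$ is given. Suppose also that the type, children and leaf value of a node can be computed from its address in time $2^{o(n)}$ and polynomial space. Then the tree can be evaluated with error $2^{-\Omega(n^2)}$ in quantum time $\sqrt T\,2^{o(n)}$ using polynomially many qubits.*

### 4.4 Overall Running Time

**Claim 9** (Main result). *Fix $m\ge2$ and $\varepsilon>0$. For integer local scores of $O(n^{3/4})$ bits, an optimal Bayesian network with at most $m$ parents per variable can be found*

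1. *with bounded error in quantum time $O(2^{(\gamma_m/2+\varepsilon)n})$, using polynomially many qubits and classical bits and no QRAM;*
2. *deterministically in time $O(2^{(\gamma_m+\varepsilon)n})$ and polynomial space.*

*In particular, the bounds in the table of Section 1 hold.*

## 5 Conclusion

For every fixed parent limit, a quantum computer of polynomial size can learn an optimal Bayesian network in time $O(c^n)$ with $c<2$. This gives the kind of speedup that motivated [1], and for bounded in-degree it answers the question in [7] about the need for QRAM.

The result has limits. It is a gate-model algorithm, and says nothing about the spectral gap of the Hamiltonian in [1]. Its subexponential factors make it impractical. The speedup is measured against known classical algorithms, not against a lower bound. Finally, we do not reach the full quadratic speedup $2^{n/2}$. Since Claim 3 recovers everything outside the skeleton in subexponential time, the remaining difficulty of bounded in-degree BNSL lies in finding the skeleton.

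# Appendix

## A Calculation of the Exponents

Substituting the following values of $\alpha$ into the definition of $\beta_m$ gives these upper bounds.

| $m$ | $\alpha$ | $\beta_m\le$ | $2^{\beta_m/2}<$ | $2^{\beta_m}<$ |
|---|---|---|---|---|
| 2 | 0.3516 | 1.4428 | 1.649 | 2.72 |
| 3 | 0.4063 | 1.6416 | 1.767 | 3.13 |
| 4 | 0.4396 | 1.7659 | 1.845 | 3.41 |
| 5 | 0.4629 | 1.8546 | 1.902 | 3.62 |

The strict inequalities absorb the $\varepsilon$ in Claim 9. For general $m$, use $\gamma_m/2\le1-1/(24m)<1-1/(25m)$.

## B Proofs of the Claims

### Proof of Claim 1

Let $J$ be the set on the right-hand side. Every element of $\Pi_v$ has level greater than $\lambda(v)$, so $J$ equals or precedes $\Pi_v$.

Replace $\Pi_v$ by $J$. The old levels still decrease along every arc, so the result is a solution, and its cost is no larger. If $J\ne\Pi_v$, its sum of positions is smaller, contrary to the choice of $\Pi$. ∎

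### Proof of Claim 2

Put $\Lambda=\lceil\log^2n\rceil$ and $a_0=h_0=1$. For $1\le i\le m$, put

$$a_i=(1+2h_{i-1})a_{i-1},\qquad h_i=\Lambda a_i .$$

Write $h=h_m$. All these numbers are $(\log n)^{O(1)}$.

We maintain a family $\mathcal F$, initially empty, of nonempty subsets of $U$ of size at most $m$. No member contains another. Let $\mathcal F_i$ consist of its members of size $i$. To *insert* a set that contains no member of $\mathcal F$, we add it and delete its proper supersets. An inserted set contains a member of $\mathcal F$ forever after, so no set is inserted twice.

**The lists.** Define $\mathcal L_{\mathcal F}(v)$ by scanning, in order, the parent sets $J\subseteq U$ of $v$. Discard $J$ if either

- (a) $J$ contains a member of $\mathcal F$; or
- (b) there are $h$ previously kept sets $J_1,\dots,J_h$ whose differences $J_i\setminus J$ are nonempty and pairwise disjoint.

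Otherwise keep $J$.

A *sunflower* is a family in which all pairs have the same intersection. No $h+1$ kept sets of equal size form a sunflower, since the last would have been discarded by (b). The Erdős–Rado lemma [20] says that any family of more than $i!\,h^i$ sets of size $i$ contains a sunflower of $h+1$ sets. Thus every list has size at most

$$\ell=\sum_{i=0}^m i!\,h^i=(\log n)^{O(1)}.$$

**The process.** We first construct $\mathcal F$ using knowledge of $\Pi$. Call a set *$t$-unavailable* if it contains a variable of level at most $t$. We run stages $t=0,1,\dots,2n$, and maintain that all members of $\mathcal F$ are $t$-unavailable. Increasing $t$ preserves this property.

In stage $t$, as long as some $v$ of level $t$ has $\Pi_v\notin\mathcal L_{\mathcal F}(v)$, perform a correction followed by cleaning.

*Correction.* The set $\Pi_v$ is not $t$-unavailable, so it was discarded by (b). Take the lexicographically first witnesses $J_1,\dots,J_h$. They precede $\Pi_v$, so they are $t$-unavailable by Claim 1. The differences $J_i\setminus\Pi_v$ are therefore $t$-unavailable too. They are pairwise disjoint and contain no member of $\mathcal F$. Insert all $h$ of them.

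*Cleaning.* Call $C$ *overloaded in $\mathcal F_j$* if $1\le|C|<j$ and at least $h_{j-|C|}$ members of $\mathcal F_j$ contain $C$. While an overloaded set exists, choose the smallest such $j$ and then a largest such $C$, breaking ties lexicographically.

- If $C$ is $t$-unavailable, insert $C$. This is a *core step*.
- Otherwise, insert $J\setminus C$ for every $J\in\mathcal F_j$ that contains $C$ at the start of the step. These sets are $t$-unavailable. This is a *residual step*.

In either case the new sets have equal size and are proper subsets of members of $\mathcal F$. They therefore contain neither a member of $\mathcal F$ nor one another, so the insertions are legal. Every step inserts a new set, so the process terminates.

Let $\mathcal L(v,t)$ be $\mathcal L_{\mathcal F}(v)$ at the end of stage $t$. By the stopping rule, $\Pi_v\in\mathcal L(v,\lambda(v))$.

**Degrees.** We show that no variable ever lies in more than $2h_{i-1}$ members of $\mathcal F_i$. This is clear for $i=1$, so let $i\ge2$.

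Just before a step inserts sets of size $i$, nothing is overloaded in $\mathcal F_i$. For a correction, this holds because cleaning has finished. For a cleaning step, it holds because $i<j$ and $j$ is minimal. Each variable then lies in fewer than $h_{i-1}$ members of $\mathcal F_i$.

A correction or a core step adds at most one more. A residual step has $i=j-|C|$. It adds fewer than $h_{i-1}$ sets containing a given $x\notin C$, since otherwise the larger set $C\cup\{x\}$ would be overloaded in $\mathcal F_j$. This proves the bound.

**Insertions.** Let $I_i$ be the total number of inserted sets of size $i$. At most $2h_{i-1}n$ of them survive to the end. Each of the others is deleted by the insertion of a smaller nonempty set, and one such insertion deletes at most $2h_{i-1}$ of them. Hence

$$I_i\le2h_{i-1}(n+I_1+\dots+I_{i-1}).$$

By induction, $n+I_1+\dots+I_i\le a_in$.

There are consequently at most $a_mn/h=n/\Lambda$ corrections. For each $i$, there are at most $I_i/h_i\le n/\Lambda$ residual steps inserting sets of size $i$. The total number of steps is at most $a_mn$.

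**The advice.** Record $(v,t,\Pi_v)$ for each correction, and the serial number of each residual step. This takes $O(n\log n/\Lambda)=O(n/\log n)$ bits. All other cleaning steps are core steps, so the process can be replayed without knowing $\Pi$. Abort if the advice is malformed or prescribes an illegal correction.

On any advice there are only polynomially many steps. Condition (b) can be tested exhaustively in time $\ell^h n^{O(1)}=2^{o(n)}$ and polynomial space. ∎

### Proof of Claim 3

The procedure enumerates several guesses, of total length $o(n)$. It returns the best solution found, starting from the solution in which all parent sets are empty. The first guess is the advice of Claim 2.

**Candidate records.** Define

$$Q_0=(B\times\{0\})\cup\{(v,t)\in Y:v\in B\},$$

and, for $0\le i<D$,

$$Q_{i+1}=\{(x,t+1):(v,t)\in Q_i,\ J\in\mathcal L(v,t),\ x\in J\cap B\}.$$

A *record of $v$* is a triple $(v,t,J)$ with $(v,t)\in Q_0\cup\dots\cup Q_D$ and $J\in\mathcal L(v,t)$. Since $|Q_i|\le2n(m\ell)^i$, there are at most $4n\ell(m\ell)^D$ records.

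Suppose that $Y=Y^*$ and the advice is correct. For any $x\in B$, either $c^D(x)$ exists and is deep, or $c^i(x)$ has level zero for some $i<D$. In both cases that variable, paired with its true level, is in $Q_0$. Following the chain of supporters back to $x$ gives $(x,\lambda(x))\in Q_0\cup\dots\cup Q_D$. Thus every *true record* $(x,\lambda(x),\Pi_x)$ is present.

Put $L=4\Lambda\ell(m\ell)^D$, so that

$$\log L=O\bigl((\log n)^{1/4}\log\log n\bigr).$$

At most $n/\Lambda$ variables have more than $L$ records. For each of them, guess one record and delete the others. This takes $O(n/\log n)$ bits. Every variable now has at most $L$ records, and one guess retains all the true records.

It remains to select one record per variable so that each parent in $B$ has a greater selected level than its child. Any such selection gives a solution, and the true records give an optimal one.

**Requests.** Put $K=\lceil n^{1/5}\rceil$ and $g=\lceil n^{4/5}\rceil$. Partition $B$ into groups $X_1,\dots,X_K$ of size at most $g$, some possibly empty.

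A *request* is a record $(v,t,J)$ together with an element $x\in J\cap B$. It goes from the group of $v$ to the group of $x$, which may be the same. It is *active* if its record is selected, and *satisfied* if the selected level of $x$ exceeds $t$. We need every active request to be satisfied.

Let $P_{ij}$ be the number of requests from $X_i$ to $X_j$, so that $\sum_jP_{ij}\le mgL$. Guess the number $M_{ij}\le P_{ij}$ of these that are active, subject to $\sum_jM_{ij}\le mg$. Also guess the total score of each group. These guesses take

$$O(K^2\log n+Kn^{3/4})=o(n)$$

bits.

**Boolean variables.** Use $\lceil\log L\rceil$ *selection bits* for each variable of $B$. For each pair $(i,j)$, use a *message* of $\lceil\log\binom{P_{ij}}{M_{ij}}\rceil$ bits. It specifies the set of active requests from $X_i$ to $X_j$ by its lexicographic rank. For fixed $i$,

$$
\prod_j\binom{P_{ij}}{M_{ij}}\le\sum_{q\le mg}\binom{mgL}{q}\le(eL)^{mg}.
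$$

The messages leaving one group therefore have total length at most

$$W=\lceil mg\log(eL)\rceil+K.$$

The selection bits of one group also number at most $W$. Add unused variables so that there are exactly $N=2KW$ Boolean variables. Then $n\le N=O(n\log L)$ and $W=n^{4/5+o(1)}$.

**Constraints.** For each group, one constraint reads its selection bits and outgoing messages. It checks that the selections are valid, that the messages describe exactly the active requests, and that the group has the guessed score. It reads at most $2W$ bits.

For each $j$, divide the messages entering $X_j$ into batches, closing a batch as soon as it has at least $W$ bits. Each batch has at most $2W$ bits. Over all $j$ there are at most $K$ closed batches and at most $K$ others. For each batch, one constraint reads the batch and the selection bits of $X_j$, and checks that all listed requests are satisfied. It reads at most $3W$ bits. Constraints that read no bits are checked directly.

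Every constraint reads at most $3W\le N^{9/10}$ bits, and the total read is at most $8KW=4N$. There are $n^{1+o(1)}$ requests, so ranking and unranking subsets takes polynomial time, and each constraint can be evaluated in polynomial time. Fact 1 applies and gives polynomial space and time

$$2^{O(n\log L/\sqrt{\log n})}=2^{o(n)}.$$

Every satisfying assignment gives a solution whose cost is the sum of the guessed scores. If $Y=Y^*$ and all guesses agree with $\Pi$, the constraints are satisfiable and that sum is $\operatorname{opt}(B,U)$. ∎

### Proof of Claim 4

**The frame.** If $v$ is deep and has positive level, then $c(v)$ is deep. The deep variables thus form a forest under $c$, rooted at level zero.

Each leaf $v$ of this forest has a chain $x,c(x),\dots,c^D(x)=v$. Chains of different leaves are disjoint, since otherwise one leaf would be an iterate of the other and would have a deep supporter. There are therefore at most $n/D$ leaves. It follows that there are at most $n/D$ roots, and at most $n/D$ variables with two or more deep supporters.

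Let $Y_0$ be the set of roots. List the forest in breadth-first order, taking the roots, and the deep supporters of each variable, in increasing order. Let $e_i$ be the number of deep supporters of the $i$th variable. This defines a frame.

**The word.** We choose letters so as to maintain two properties while an entry $(v,t)$ is processed:

- $Y$ is an initial segment of the breadth-first list, with the true levels;
- every variable of $R$ has level at most $t$.

The level $t$ never decreases from one entry to the next. All variables excluded in Step 1 have level at most $t$, so the set $J$ computed there equals or precedes $\Pi_v$.

If $J\ne\Pi_v$, Claim 1 gives an $x\in J$ with $\lambda(x)\le t$. In particular, $x\in B$. Since $x$ was not excluded, it occurs in neither $R$ nor $Y$. Choose the letter that rejects $x$.

If $J=\Pi_v$, choose the letter that appends the next deep supporter $x$ of $v$. It belongs to $J\cap B$. It has level $t+1$, so it is not in $R$. It is not a root and supports only $v$, so it is not yet in $Y$.

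Both choices preserve the two properties and name a new variable of $B$. The process therefore ends without failure, having listed the whole forest. ∎

### Proof of Claim 5

Consider a block. If one of its leaves is true, then $\operatorname{opt}(B,U)\le\theta$, because Complete always returns a solution. Conversely, by Claims 3 and 4, Complete returns an optimal solution at some leaf.

For a split, use induction and Equation (1). The value $\theta'=\operatorname{opt}(B',U)$ is among the choices. ∎

### Proof of Claim 6

There are at most $(2m)^j$ admissible words of length $j$. Each names a set of $j$ variables that does not depend on $B$. Exactly $\binom{u-j}{k-j}$ choices of $B$ contain that set. Summing over $j$ proves the bound on the mean.

Put $p=1/(2m)$. A binomial probability is at most one, so

$$\binom{u-j}{k-j}p^{k-j}(1-p)^{u-k}\le1.$$

Hence

$$(2m)^j\binom{u-j}{k-j}\le p^{-k}(1-p)^{-(u-k)}=\frac{(2m)^u}{(2m-1)^{u-k}},$$

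which gives (2). Finally, $\binom{u-j}{k-j}/\binom uk\le(k/u)^j$. If $2mk\le u$, every term of $A(k,u)$ is therefore at most one. ∎

### Proof of Claim 7

Fix a block of a plan, with $|B|=k$ and $|U|=u$. Let $S$ be the number of sequences of subsets that can be chosen at the splits leading to it.

Permutations of $V$ act on these sequences, and act transitively on the resulting pairs $(B,U)$. Every pair of the given sizes therefore occurs equally often. Frames and thresholds contribute a factor $2^{o(n)}$. By Claim 6, the block accounts for at most

$$2^{o(n)}S\,A(k,u)\tag{3}$$

leaves. There are boundedly many blocks and the depth is polynomial, so it suffices to bound (3) for each block. Rounding sizes to integers changes the bounds below by polynomial factors only.

**First plan.** Split $(U,U)$ so that the lower subproblem has a fraction $\alpha$ of the variables. Solve the upper subproblem directly and repeat on the lower one. After $r$ rounds, solve the remaining lower subproblem directly.

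Put $E=\log(2m)-\alpha\log(2m-1)$, and suppose that

$$H(\alpha)\le(1-\alpha)\gamma,\qquad E\le\gamma.\tag{4}$$

The subsets in the first $i$ rounds can be chosen in at most

$$2^{H(\alpha)(1+\alpha+\dots+\alpha^{i-1})n}\le2^{\gamma(1-\alpha^i)n}$$

ways. By (2), the next split and its upper block together contribute a factor $2^{E\alpha^in+o(n)}$. Thus (3) is at most $2^{\gamma n+o(n)}$ for every upper block.

For the final lower block, (2) with $k=u$ bounds (3) by $2^{(\gamma+\alpha^r\log(2m))n+o(n)}$. Taking $r$ to be a large constant gives an exponent arbitrarily close to $\gamma$. Optimizing $\alpha$ gives an exponent arbitrarily close to $\beta_m$.

**Second plan.** Choose $d$ with $3m\le2^d<6m$. Put $\eta=2^{-d}$ and $\alpha=1/2-\eta/6$. Proceed as before, but split each upper subproblem into halves recursively, to depth $d$, before solving directly.

In a round that starts with $u$ variables, each resulting block has $|B|=(1-\alpha)\eta u$ and $|U|\ge\alpha u$. Since $\alpha>2/5$,

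$$2m(1-\alpha)\eta\le\tfrac23(1-\alpha)<\alpha.$$

By the last part of Claim 6, the factor $A$ for such a block is at most $n+1$. The $d$ halvings on the way to it allow at most $2^{2(1-\eta)(1-\alpha)u}$ choices. The preceding calculation therefore applies with

$$E=H(\alpha)+2(1-\alpha)(1-\eta)\le1+(1+\eta/3)(1-\eta)\le2-2\eta/3.$$

Also,

$$\frac{H(\alpha)}{1-\alpha}\le\frac2{1+\eta/3}\le2-\eta/2.$$

Thus (4) holds with $\gamma=2-\eta/2<2-1/(12m)$. Use the better of the two plans. ∎

### Proof of Claim 8

Call an error *negligible* if it is $2^{-\Omega(n^2)}$. All routines below have prescribed running times and measure polynomially many bits. A routine that computes a Boolean function with negligible error can be used coherently: defer its measurements, copy its answer, and run it backwards. Such errors remain negligible over $2^{O(n)}$ calls. The nesting depth is bounded in terms of $r$, so the space stays polynomial.

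We prove the claim by induction on $r$, for the subtree below any node given as input. For $r=0$, apply Fact 2 with the true leaves marked.

Let $r\ge1$. The *frontier* consists of the AND nodes and leaves that have no AND node strictly above them. The root is true exactly when some frontier node is true. For each power of two $\tau\le T$, we perform the following trial.

**Coloring.** Color each node red with probability $1/(4\tau)$, in a $q$-wise independent way, where $q=2n^2$. Independently, color nodes blue in the same way. A node may have both colors. Evaluating random polynomials of degree less than $q$ over a sufficiently large binary field gives these colorings, with seeds of polynomial length.

We use the following inequality [21]. If $X$ is a sum of $q$-wise independent variables in $[0,1]$, with mean $\mu$ and with $q\ge4$ even, then

$$\Pr[|X-\mu|\ge a]\le8\left(\frac{q\mu+q^2}{a^2}\right)^{q/2}.$$

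Except with negligible probability, it gives two properties:

- (i) the subtree below any node contains both colors if it has at least $n^3\tau$ nodes;
- (ii) there are at most $n^3T/\tau$ red nodes.

For (i), take $a=\mu\ge n^3/4$ and a union bound over the nodes. For (ii), use $\mu\le T/(4\tau)$ and $a=n^3T/(2\tau)$. Assume both properties from now on.

**Testing for a color.** By (i), a subtree that lacks a given color has fewer than $n^3\tau$ nodes. Fact 2, with this size bound, therefore decides whether any given subtree contains that color. It takes time $\sqrt\tau\,2^{o(n)}$ and has negligible error. This is where we use that acceptance needs no size bound.

**The search.** Let $F$ consist of the nodes that have no AND node strictly above them and whose subtrees contain a red node. If $F$ is empty, reject. Otherwise $F$ is a rooted tree, and by (ii) it has at most $n^{O(1)}T/\tau$ nodes. The color test lets us explore it in time $\sqrt\tau\,2^{o(n)}$ per step.

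Mark a node of $F$ if it is on the frontier, its subtree contains no blue node, and it is true. A subtree with no blue node has fewer than $n^3\tau$ nodes. Below each child of a frontier node, every path has at most $r-1$ AND nodes. By induction, the mark can thus be computed in time $\sqrt\tau\,2^{o(n)}$.

Apply Fact 2 to $F$. It decides whether there is a marked node in time

$$\sqrt{T/\tau}\cdot\sqrt\tau\cdot2^{o(n)}=\sqrt T\,2^{o(n)}.$$

**Success probability.** If the root is false, no node is marked, so a trial accepts with negligible probability.

Otherwise, fix a true frontier node and choose $\tau$ so that its subtree has size in $[\tau,2\tau)$. By pairwise independence and inclusion–exclusion on $\tau$ of its nodes, the subtree contains a red node with probability at least $1/4-1/32$. Independently, by the union bound, it contains no blue node with probability at least $1/2$. The trial for this $\tau$ therefore accepts with probability at least $7/64-o(1)$.

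Repeat the trial $n^2$ times for each of the $O(n)$ values of $\tau$, and accept if any trial accepts. ∎

### Proof of Claim 9

Take the tree of Claim 7, with a sufficiently small $\varepsilon$. By Claim 5, it decides whether $\operatorname{opt}(V,V)\le\theta$. It has bounded degree, polynomial depth and boundedly many AND nodes on each path. By Claim 3, its nodes can be processed in time $2^{o(n)}$ and polynomial space. Depth-first evaluation gives the deterministic bound, and Claim 8 gives the quantum bound.

Binary search on $\theta$ finds the optimal value with polynomially many evaluations. To find a network, process the variables in turn. For the current $v$ and each parent set $J$, add one to the scores of all the other parent sets of $v$, and test whether the optimal value is unchanged. This holds exactly when some currently optimal network has $\Pi_v=J$. Keep the first modification that passes.

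At the end, the chosen parent sets form an optimal network for the original scores. No score has changed by more than one, and only polynomially many evaluations were used. ∎
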